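# The Limits of Approximating Marginal Contribution Feature Importance: a Square-Root Law for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal Contribution Feature Importance (MCI) scores a feature by the largest gain it brings to any subset of the other features. Since there are exponentially many subsets, it is usually estimated by sampling. We determine how well MCI can be approximated in polynomial time when subsets are evaluated by their linear regression $R^2$. The answer is governed by the condition number $\kappa$ of the features. We construct a polynomial-time score $J$ that keeps the marginal contribution and elimination axioms, is invariant to duplication, and satisfies
$$\mathrm{MCI}\le J\le 2\,\mathrm{MCI}^{1/(80\sqrt\kappa)}$$
for any number of features. We then prove that this exponent is optimal up to an absolute constant, unless P = NP. For every large $\kappa$ and every $0<t\le 1/2$, it is NP-hard to distinguish $\mathrm{MCI}\ge t$ from $\mathrm{MCI}\le t^{\sqrt\kappa/700}$.

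## 1 Introduction

Scientists use feature importance to decide which measured quantities deserve further study. For this purpose Catav and co-authors [1] proposed three axioms, called marginal contribution, elimination and minimalism, and showed that they single out MCI. This score detects features that are useful only in combination with others, and it does not dilute the importance of a feature that was measured twice.

The obstacle to using MCI is its cost. The polynomial-time algorithms in [1] need submodularity assumptions, and the experiments there use random permutations, which give a lower estimate of unknown quality. Janssen, Guan and Robeva [2] later avoided the cost by moving to a different score. This leaves open how much can be learned efficiently about MCI itself.

We answer this question for least squares regression, where evaluating one subset is easy and the whole difficulty lies in the maximization. Our contributions are as follows:

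1. We show that permutation sampling can need exponentially many samples to detect an important feature, even when the condition number is below 7.
2. We define a score by a semidefinite program and show that it satisfies every axiom of [1] except minimalism.
3. We prove that this score is bounded by a power of MCI, with an exponent of order $1/\sqrt\kappa$ and no dependence on the number of features.
4. We prove a matching lower bound for all polynomial-time methods.

## 2 Approximation Scenarios

An approximation of MCI can serve different goals, and the cost depends on the goal.

**Estimation.** One may want the score up to a small additive error. For the Shapley value of a bounded evaluation function, sampling achieves this because the score is an average. For MCI we show that it is NP-hard, even at a fixed condition number. So is estimation within any constant factor.

**Screening.** One may instead want a shortlist that contains every feature of importance at least $t$, and no feature of importance at most some $t'<t$. The question is how small $t'$ has to be, and whether it must shrink as more features are measured. For large $\kappa$ and $t\le1/2$, our results place the boundary of tractability at $t'=t^{\Theta(\sqrt\kappa)}$, whatever the number of features.

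## 3 Definitions and Notations

**Definition 1.** A *regression problem* consists of centered features $X_j$, $j\in F$, and a centered label $Y$ of variance 1. It is specified by $\Sigma=\mathrm{Cov}(X)$ and $c=\mathrm{Cov}(X,Y)$. The evaluation function $\nu(S)$ is the variance of the best linear predictor of $Y$ from $X_S$. The problem is *$\kappa$-conditioned* if the features can be rescaled so that $\Sigma$ is positive definite with condition number at most $\kappa$.

In computational statements, $\Sigma$ and $c$ are rational. The definition covers empirical distributions. It also covers ridge regression evaluated by its penalized loss, where a penalty $\alpha$ replaces $\Sigma$ by $\Sigma+\alpha\,\mathrm{Id}$ and so gives $\kappa\le1+\|\Sigma\|/\alpha$.

Following [1], let
$$\Delta(f,S)=\nu(S\cup\{f\})-\nu(S),\qquad I(f)=\max_{S\subseteq F}\Delta(f,S).$$
The function $I$ is MCI, and $S$ is called a *context*. If $r$ is the residual of $X_f$ after regression on $X_S$, then
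$$\Delta(f,S)=\mathrm{Cov}(Y,r)^2/\mathrm{Var}(r),\tag{1}$$
where $0/0=0$.

The *marginal contribution* axiom requires the score of $f$ to be at least $\Delta(f,F\setminus\{f\})$. The *elimination* axiom requires that deleting other features never raises it. Deleting everything outside $S\cup\{f\}$ shows that a score with both properties is at least $I$ [1, Lemma 1]. *Minimalism* then forces equality. Approximating MCI from above therefore amounts to relaxing minimalism.

To see why a new method is needed, take an even number $n$ of independent standard Gaussian features, and signs $\sigma_j$ that sum to zero. With one more independent standard Gaussian $\zeta$, define the label and an additional feature by
$$Y=\frac1{\sqrt n}\sum_jX_j,\qquad X_f=\zeta+\frac1{\sqrt n}\sum_j\sigma_jX_j .$$
The condition number is $(3+\sqrt5)/(3-\sqrt5)<7$. For $f\notin S$, equation (1) gives
$$\Delta(f,S)=\frac{\big(\frac1n\sum_{j\in S}\sigma_j\big)^2}{2-|S|/n}.$$
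Choosing the positive signs shows that $I(f)\ge1/6$. However, contexts of size $k$ give at most $k^2/n^2$. By Hoeffding's inequality for sampling without replacement, $T$ random permutations give at most $2\ln(2T/\delta)/n$ with probability at least $1-\delta$. Both methods therefore report a vanishing score for an important feature.

Some related results are known. For general evaluation functions, deciding whether MCI is positive is NP-hard, since this includes recognizing non-dummy players in weighted voting games [3]. For regression, Das and Kempe [4] give spectral guarantees for subset selection, and Lin, Mirrokni and Woodruff [5] study its hardness in terms of a restricted condition number. These works concern making $\nu$ large with few features, while MCI maximizes a difference of two values of $\nu$. We know of no earlier approximation guarantee or hardness result for MCI in terms of $\kappa$.

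Our relaxation uses the diagonal scaling method of robust control [6]. In its original setting, the gap of this method is unbounded as the dimension grows [7]. For two-layer neural networks, Grothendieck inequalities bound the gaps of similar relaxations [8]. We also start from a Grothendieck inequality, in the lattice form due to Krivine [9]. The new difficulty is feedback: adding one feature to a context changes the residuals of all the others.

## 4 Certified Marginal Contribution

We now define a score that bounds the gains of all contexts at once. We state its guarantee and its properties, and then show that the guarantee is optimal. The proofs are in Appendix A.

### 4.1 The Certificates

**Definition 2.** A *certificate* is a vector $\lambda\in\mathbb R_{\ge0}^F$ such that
$$(c^\top\beta)^2\le\sum_{j\in F}\lambda_j\,\beta_j(\Sigma\beta)_j\qquad\text{for all }\beta\in\mathbb R^F.\tag{2}$$
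The *certified marginal contribution* $J(f)$ is the infimum of $\lambda_f$ over all certificates.

The reason for this definition is that a residual is uncorrelated with each feature that was regressed out. If $\beta^\top X$ is a residual of $X_f$, then only the term $j=f$ survives in (2), whichever context was used. With $\Lambda=\mathrm{diag}(\lambda)$, condition (2) reads $\Lambda\Sigma+\Sigma\Lambda\succeq2cc^\top$. Hence $J(f)$ is the value of a semidefinite program with $|F|$ variables.

**Theorem 3.** *In every $\kappa$-conditioned regression problem, every feature satisfies*
$$I(f)\le J(f)\le 2\,I(f)^{1/(80\sqrt\kappa)}.$$

In particular, for $t\le1/2$, a feature with $I(f)\ge t$ has $J(f)\ge t$, while a feature with $I(f)\le t^{240\sqrt\kappa}$ has $J(f)\le t/2$.

### 4.2 Properties of the Certified Score

**Theorem 4.** *In every regression problem, $J$ has the following properties:*

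- ***Domination:*** *$I(f)\le J(f)\le\nu(F)$. Hence $J$ satisfies the marginal contribution axiom and inherits super-efficiency, $\nu(S)\le\sum_{f\in S}J(f)$.*
- ***Elimination:*** *deleting features cannot increase the score of a remaining feature.*
- ***Dummy:*** *$J(f)=0$ if and only if $I(f)=0$.*
- ***Invariance:*** *rescaling features or adding a copy of a feature changes no score. A copy receives the score of the original.*
- ***Tractability:*** *if $\Sigma$ is nonsingular, $J(f)$ can be computed within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*

### 4.3 Limits of Computation and Approximation

The exponent in Theorem 3 becomes small when the features are nearly collinear. The next theorem shows that every efficient method has this weakness.

**Theorem 5.** *There is a constant $\kappa_0$ such that, for all fixed $\kappa\ge\kappa_0$ and $0<t\le1/2$, it is NP-hard to distinguish*
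$$I(f)\ge t\qquad\text{from}\qquad I(f)\le t^{\sqrt\kappa/700}$$
*in $\kappa$-conditioned Gaussian regression problems. If $\kappa$ may grow polynomially with $n=|F|$, then for every fixed $\delta\in(0,1)$ it is NP-hard to distinguish $I(f)\ge1-\delta$ from $I(f)\le2^{-n^{1-\delta}}$.*

**Corollary 6.** *Assume P $\ne$ NP and fix $\kappa\ge\kappa_0$. Let $\hat I$ be a score on $\kappa$-conditioned problems that can be computed in polynomial time to any fixed additive error. Suppose that $\hat I\ge I$, as holds whenever $\hat I$ satisfies the marginal contribution and elimination axioms. If $\hat I\le K I^{\alpha}$ for some constant $K$, then $\alpha\le700/\sqrt\kappa$.*

Indeed, for a larger $\alpha$ we could choose $t$ with $Kt^{\alpha\sqrt\kappa/700}\le t/2$. Then $\hat I$ would solve the problem in Theorem 5.

## 5 Conclusion

For linear regression, two of the three axioms behind MCI can be kept exactly in polynomial time. Minimalism can be kept up to a power, and unless P = NP the best exponent has order $1/\sqrt\kappa$.

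The constants are not optimized, and they are too weak to give useful numerical bounds on typical datasets. For a given dataset, any context and any certificate together give a checkable interval containing $I(f)$. We do not determine the best constant in the exponent, and our algorithm does not output a context.

## A Proofs

### A.I Properties of the Certified Score

*Proof of Theorem 4.*

**Domination.** Let $f\notin S$ and let $r=\beta^\top X$ be the residual of $X_f$ on $X_S$, with $\beta_f=1$ and $\beta$ supported on $S\cup\{f\}$. Then $(\Sigma\beta)_j=0$ for $j\in S$, and $(\Sigma\beta)_f=\mathrm{Var}(r)$. So (1) and (2) give $\Delta(f,S)\le\lambda_f$. For the upper bound, Cauchy–Schwarz gives $(c^\top\beta)^2\le\nu(F)\,\beta^\top\Sigma\beta$, so the constant vector $\nu(F)$ is a certificate.

**Elimination.** The restriction of a certificate to the remaining features is a certificate.

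**Dummy.** Suppose $I(f)=0$. Join $i$ and $j$ by an edge when $\Sigma_{ij}\ne0$, and let $U$ be the component of $f$. We claim that $c_U=0$.

Otherwise take a shortest path $f=j_0,\dots,j_k$ with $c_{j_k}\neq0$. Let $\beta^\top X$ be the residual of $X_f$ on $X_{j_1},\dots,X_{j_k}$. It is uncorrelated with $Y$, so $\beta_{j_k}=0$. The path has no chords, so orthogonality to $X_{j_k},\dots,X_{j_1}$ gives in turn $\beta_{j_{k-1}}=\dots=\beta_{j_0}=0$. This contradicts $\beta_f=1$.

It follows that the vector equal to 0 on $U$ and 1 elsewhere is a certificate, so $J(f)=0$. The converse follows from domination.

**Invariance.** For $r=\beta^\top X$ we have $\beta_j(\Sigma\beta)_j=\mathrm{Cov}(\beta_jX_j,r)$. Thus (2) does not depend on the scales of the features. A certificate also extends to a copy of $X_j$ by giving the copy the weight $\lambda_j$. Elimination gives the reverse inequality, and the two copies have equal scores by symmetry.

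**Tractability.** Adding a positive constant to all entries preserves (2), so it suffices to consider positive certificates. Substituting $\beta=\Lambda^{-1}\gamma$ turns (2) into
$$(c^\top\Lambda^{-1}\gamma)^2\le\gamma^\top\Sigma\Lambda^{-1}\gamma,$$
which is a convex condition on $\Lambda^{-1}$. The all-ones vector is a certificate. Hence, if $\lambda$ is a certificate, so is the vector with entries $((1-\epsilon)/\lambda_j+\epsilon)^{-1}$.

For $\epsilon\le1/3$, restricting to $[0,1/\epsilon]^F$ therefore changes the optimum by at most $2\epsilon$. The restricted feasible set contains the cube of radius $(\|\Sigma\|\|\Sigma^{-1}\|)^{-1}$ around $(2,\dots,2)$. The ellipsoid method [10] now applies. ∎

### A.II Rounding with Feedback

For a square-integrable random vector $Z$, let $[Z]$ be the deterministic vector with entries $(\mathbb EZ_j^2)^{1/2}$, and let $\|Z\|$ be its Euclidean norm. We use the same notation for scalars. Absolute values, powers and inequalities of vectors are taken entrywise. Vectors indexed by a subset are extended by zeros.

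Call $(a,M)\in\mathbb R^n\times\mathbb R^{n\times n}$ *contractive* if
$$(a^\top z)^2+\|Mz\|^2\le\|z\|^2\quad\text{for all }z.$$
Fix $s=2^{-16}$. For a contractive pair, put $V_0=0$ and
$$V_{k+1}(u)=\sup_{[Z]\le|u|}\big\{[a^\top Z]+sV_k([MZ])\big\}.$$
By induction, $0\le V_{k+1}(u)-V_k(u)\le s^k\|u\|$. The limit $V$ therefore satisfies $V(u)\le2\|u\|$ and
$$V(u)=\sup_{[Z]\le|u|}N(Z),\qquad\text{where }N(Z)=[a^\top Z]+sV([MZ]).\tag{3}$$

Part (c) of the first lemma is a form of Krivine's inequality [9]. We prove it by comparing a Gaussian with its sign, in the manner of Rietz [11].

**Lemma 1.**

(a) *$V$ and $N$ are seminorms, and $|u|\le|u'|$ implies $V(u)\le V(u')$.*

(b) *The function $p\mapsto V(\sqrt p)^2$ is concave on $\mathbb R^n_{\ge0}$.*

(c) *For every $u$ there is a deterministic $y$ with $|y|\le|u|$ and $N(y)\ge V(u)/5$.*

*Proof.* We prove (a) and (b) for each $V_k$ by induction and pass to the limit. Write $N_k(Z)=[a^\top Z]+sV_k([MZ])$.

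For (a), monotonicity and homogeneity are immediate, and $N_k$ is a seminorm because $V_k$ is a monotone seminorm. If $[Z]\le|u|+|u'|$, we can split each coordinate proportionally to get $Z=Z^1+Z^2$ with $[Z^1]\le|u|$ and $[Z^2]\le|u'|$. So $V_{k+1}$ is subadditive.

For (b), let $Z$ equal $Z^1$ or $Z^2$ according to an independent coin of bias $t$. All second moments are then averaged. The induction hypothesis and Minkowski's inequality give
$$N_k(Z)^2\ge tN_k(Z^1)^2+(1-t)N_k(Z^2)^2.$$
Taking suprema proves the claim for $V_{k+1}$.

For (c), choose $Z$ with $[Z]\le|u|$ and $N(Z)\ge0.96V(u)$. Only second moments matter, so we may take $Z$ to be a centered Gaussian. For a random vector $W$, let
$$\bar N(W)=\mathbb E\big(|a^\top W|+sV(MW)\big)$$
be the mean of $N$ over the realizations of $W$. This is a seminorm, and $\bar N\le N$ by (b) and Jensen's inequality. With $\mu=\sqrt{2/\pi}$ we have $\mathbb E|MZ|=\mu[MZ]$ and $\mathbb E|a^\top Z|=\mu[a^\top Z]$. Convexity of $V$ then gives $\bar N(Z)\ge\mu N(Z)$.

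Set $W_j=[Z_j]\,\mathrm{sign}(Z_j)$. Then $[Z-\mu W]=\sqrt{1-\mu^2}\,[Z]$, and so
$$\mu\bar N(W)\ge\bar N(Z)-N(Z-\mu W)\ge\mu N(Z)-\sqrt{1-\mu^2}\,V(u).$$
Since $\sqrt{1-\mu^2}/\mu<0.76$, we get $\bar N(W)\ge V(u)/5$. Some realization of $W$ is the required $y$. ∎

The next lemma is the main step. It compares $V$, which allows a fresh random vector at each application of $M$, with deterministic vectors that satisfy a feedback constraint.

**Lemma 2.** *Let $(a,M)$ be contractive and let $b\in\mathbb R^n$. Put*
$$\mathcal Z=\{z\in\mathbb R^n:|z|\le|b+Mz|\},\qquad\omega=\sup_{z,z'\in\mathcal Z}a^\top(z-z'),$$
*and suppose that $\omega$ is finite. Then $V(u)^2\le8000\,\omega\|u\|$ whenever $|u|\le|b|$.*

*Proof.* We use induction on $n$. The cases $n=0$ and $V(b)=0$ are trivial.

The ratio $V(u)^2/\|u\|$ tends to zero at the origin, so it attains its maximum over $|u|\le|b|$ at some $u\ne0$. Scaling $b$ multiplies this maximum and $\omega$ by the same factor, so we may assume $\|u\|=1$. Put $v=V(u)\in(0,2]$. We must show that $v^2\le8000\omega$. By maximality,
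$$V(x)\le v\sqrt{\|x\|}\qquad\text{whenever }|x|\le|b|.\tag{4}$$

*Step 1: choosing a set of coordinates.* Let $P$ be the support of $u$. The function in Lemma 1(b) is concave, nonnegative and homogeneous of degree one. A supergradient of its restriction to $\mathbb R_{\ge0}^P$ at the interior point $u^2$ is therefore a vector $w\ge0$ with
$$\sum_{j\in P}w_ju_j^2=v^2,\qquad V(x)^2\le\sum_{j\in P}w_jx_j^2\quad\text{for }x\in\mathbb R^P.$$

Let $A=\{j\in P:w_j\le16v^2\}$, and let $B$ be its complement in $\{1,\dots,n\}$. Then $\|u_{P\setminus A}\|\le1/4$, so (4) gives $V(u_{P\setminus A})\le v/2$. Hence $V(u_A)\ge v/2$, and in particular $A$ is nonempty. Moreover,
$$N(Z)\le V([Z])\le4v\|Z\|\qquad\text{for every }Z\text{ supported on }A.\tag{5}$$

*Step 2: rounding on $A$.* By Lemma 1(c) there is $y$ with $|y|\le|u_A|$ and $N(y)\ge v/10$. Define
$$D=\tfrac1{100}\mathrm{diag}(y_j/b_j)_{j\in A},\qquad Q=(\mathrm{Id}-DM_{AA})^{-1}D,\qquad z=Qb_A.$$
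Since $\|D\|\le1/100$ and $Db_A=y/100$, the Neumann series gives
$$\|Q\|\le\tfrac1{99},\qquad\|z\|\le\tfrac1{99},\qquad\|z-y/100\|\le\tfrac1{9900}.$$
By (5),
$$N(z)\ge\frac v{1000}-\frac{4v}{9900}\ge\frac v{2000}.$$

We have $z_A=D(b+Mz)_A$ and $z_B=0$, so $z\in\mathcal Z$. Also $0\in\mathcal Z$. If $|a^\top z|\ge v/4000$, then $\omega\ge v/4000\ge v^2/8000$ and we are done.

Otherwise $V(Mz)\ge v/(4000s)\ge16v$. Let $x=(Mz)_B$. By (5), $V(x)\ge12v$. Put
$$b'=b_B+x,\qquad u'=\min(|x|,|b'|).$$
The vector $|x|-u'$ lies between $0$ and $|b_B|$ and has norm at most 1. By (4), its $V$-value is at most $v$. Therefore
$$|u'|\le|b'|,\qquad\|u'\|\le1,\qquad V(u')\ge11v.\tag{6}$$

*Step 3: removing $A$.* Let $R=QM_{AB}$, so that $\|R\|\le1$. Define a pair on $\mathbb R^B$ by
$$a'^\top\zeta=a^\top(\zeta+R\zeta),\qquad M'\zeta=\big(M(\zeta+R\zeta)\big)_B.$$
We have $R\zeta=D\big(M(\zeta+R\zeta)\big)_A$, and hence $\|R\zeta\|\le\|(M(\zeta+R\zeta))_A\|$. Applying contractivity of $(a,M)$ to $\zeta+R\zeta$ now shows that $(a',M')$ is contractive. Let $V'$, $N'$, $\mathcal Z'$ and $\omega'$ be the objects associated with $(a',M',b')$.

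For $\zeta\in\mathcal Z'$, the vector $\hat z=z+\zeta+R\zeta$ satisfies
$$\hat z_A=D(b+M\hat z)_A,\qquad(b+M\hat z)_B=b'+M'\zeta.$$
Thus $\hat z\in\mathcal Z$. Since $a^\top\hat z=a^\top z+a'^\top\zeta$, we get $\omega'\le\omega$.

It remains to compare $V$ with $V'$. Let $\eta$ be the supremum of $V-V'$ over the unit ball of $\mathbb R^B$. For a random vector $Z$ supported on $B$ with $\|Z\|\le1$, write
$$a^\top Z=a'^\top Z-a^\top RZ,\qquad MZ=M'Z+(MZ)_A-(MRZ)_B.$$
Lemma 1(a) and (5) give
$$\begin{aligned}N(Z)&\le[a'^\top Z]+sV([M'Z])+sV([(MZ)_A])+N(RZ)\\&\le N'(Z)+s\eta+4sv+4v.\end{aligned}$$
By (3), $\eta\le s\eta+4(1+s)v$, so $\eta\le5v$. Then (6) gives $V'(u')\ge v$. Since $|B|<n$, the induction hypothesis yields
$$v^2\le V'(u')^2\le8000\,\omega'\|u'\|\le8000\,\omega.\qquad∎$$

### A.III The Approximation Guarantee

We use the Stein–Weiss interpolation theorem [12] in the following form. Suppose that a real matrix $T$ satisfies $\sum_iq_i(Tz)_i^2\le\sum_jp_jz_j^2$ for all $z$, for each of two pairs of positive weight vectors $(p,q)$ and $(\tilde p,\tilde q)$. Then it satisfies the same inequality for $(p^{1-\theta}\tilde p^{\theta},q^{1-\theta}\tilde q^{\theta})$, for every $\theta\in[0,1]$.

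*Proof of Theorem 3.* The first inequality is part of Theorem 4. For the second, rescale the features so that the spectrum of $\Sigma$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Put
$$M=(\mathrm{Id}-\Sigma)(\mathrm{Id}+\Sigma)^{-1},\qquad a=2(\mathrm{Id}+\Sigma)^{-1}c.$$
Under the change of variables $z=(\mathrm{Id}+\Sigma)\beta/2$,
$$c^\top\beta=a^\top z,\qquad\beta_j(\Sigma\beta)_j=z_j^2-(Mz)_j^2.\tag{7}$$
The all-ones vector is a certificate, so $(a,M)$ is contractive. Also $\|M\|\le(\sqrt\kappa-1)/(\sqrt\kappa+1)<1$.

*Step 1: bounding $V$ by MCI.* Let $\hat M$ be $M$ with row $f$ set to zero. We apply Lemma 2 to $(a,\hat M)$, with $b$ equal to the unit vector $e_f$. Every element of $\mathcal Z$ is a multiple, by a factor in $[-1,1]$, of
$$z(d)=(\mathrm{Id}-\mathrm{diag}(d)\hat M)^{-1}e_f\qquad\text{for some }d\in[-1,1]^F.$$
As a function of one coordinate $d_j$, the quantity $a^\top z(d)$ is a ratio of affine functions by Cramer's rule. Its denominator does not vanish, so it is monotone. Hence $|a^\top z(d)|$ attains its maximum at some $d\in\{-1,1\}^F$.

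For this $d$, the corresponding $\beta$ satisfies $\beta_j(\Sigma\beta)_j=0$ for $j\ne f$ and $\beta^\top\Sigma\beta\le1$, by (7). Let $S=\mathrm{supp}(\beta)\setminus\{f\}$. Then $\beta^\top X$ lies in the span of $X_{S\cup\{f\}}$ and is orthogonal to $X_S$. It is therefore a multiple of the residual of $X_f$ on $X_S$, and (1) gives $(c^\top\beta)^2\le I(f)$. Thus $\omega\le2\sqrt{I(f)}$, and Lemma 2 gives
$$V(e_f)^2\le16000\sqrt{I(f)}.$$

*Step 2: a certificate for a damped problem.* Consider minimizing $\lambda_f$ over $\lambda\ge0$ subject to
$$(a^\top z)^2+s^2\sum_j\lambda_j(Mz)_j^2\le\sum_j\lambda_jz_j^2\qquad\text{for all }z.\tag{8}$$
This semidefinite program is strictly feasible at $(2,\dots,2)$. By strong duality, its value is the supremum of $[a^\top Z]^2$ over random vectors satisfying
$$[Z]^2\le e_f+s^2[MZ]^2.$$
Here the dual matrix variable is $\mathbb EZZ^\top$.

Summing these constraints gives $\|Z\|^2\le1/(1-s^2)\le2$. Hence $[Z]\le\sqrt2e_f+s[\hat MZ]$. By (3) and Lemma 1(a),
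$$[a^\top Z]+sV([\hat MZ])\le V([Z])\le\sqrt2V(e_f)+sV([\hat MZ]).$$
So the infimum of $\lambda_f$ subject to (8) is at most $2V(e_f)^2\le2^{15}\sqrt{I(f)}$. By strict feasibility, this infimum can be approached by positive vectors.

*Step 3: removing the damping.* The bound on $\|M\|$ gives $(1+4/\sqrt\kappa)\|Mz\|^2\le\|z\|^2$. Add one third of this inequality to two thirds of the contractivity inequality. Since $2^x\le1+x$ on $[0,1]$, we obtain
$$\tfrac23(a^\top z)^2+2^{1/\sqrt\kappa}\|Mz\|^2\le\|z\|^2.\tag{9}$$

Interpolate between (9) and (8) for the map $z\mapsto(a^\top z,Mz)$, giving weight $\theta=1/(40\sqrt\kappa)$ to (8). Because
$$s^{2\theta}\,2^{(1-\theta)/\sqrt\kappa}=2^{(1/5-\theta)/\sqrt\kappa}\ge1,$$
the result implies
$$\tfrac23(a^\top z)^2\le\sum_j\lambda_j^\theta\big(z_j^2-(Mz)_j^2\big).$$
By (7), $\frac32\lambda^\theta$ is a certificate. Therefore
$$J(f)\le\tfrac32\,2^{15\theta}I(f)^{\theta/2}\le2\,I(f)^{1/(80\sqrt\kappa)}.\qquad∎$$

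### A.IV The Lower Bound

We use the following consequence of Håstad's theorem [13]. For formulas with three literals per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment satisfies at most $9/10$ of the clauses. Call the latter formulas *far*.

The reduction builds a chain of $L$ copies of the formula. A satisfying assignment carries a signal through each copy with loss $O(1/k)$. For a far formula, every context loses a constant fraction of the signal in each copy.

**Lemma 3.** *Given a formula with $m$ clauses and integers $k\ge12$ and $L\ge1$, one can construct, in time polynomial in $m$, $k$ and $L$, a $9k^2$-conditioned Gaussian regression problem with at most $11mL$ features and a feature $f$ such that:*

- *if the formula is satisfiable, then $I(f)\ge e^{-44L/k}$;*
- *if the formula is far, then $I(f)\le k\,e^{-L/5}$.*

*Proof.* Let $p_i>0$ be the number of occurrences of variable $i$ divided by $3m$, so that $\sum_ip_i=1$. Write a literal as $(i,\sigma)$ with $\sigma=\pm1$.

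**Construction.** We use independent centered Gaussian latent variables. There are *hubs* $h_0,\dots,h_L$. Each stage $\ell=1,\dots,L$ also has a variable $u_{\ell i}$ for each formula variable and a variable $v_{\ell C}$ for each clause. Their precisions (inverse variances) are:

| Latent variable | $h_0,\dots,h_{L-1}$ | $h_L$ | $u_{\ell i}$ | $v_{\ell C}$ |
|---|---|---|---|---|
| Precision | $1/k$ | $1$ | $p_i/k$ | $1/(mk)$ |

The label is $Y=h_L$. Each feature $e$ is a linear form $\varphi_e$ in the latent variables, plus independent Gaussian noise of precision $kw_e$. The feature $f$ has form $h_0$ and weight 1. With $\bar v_\ell=\frac1m\sum_Cv_{\ell C}$, stage $\ell$ has these features:

| Type | Form $\varphi_e$ | Weight $w_e$ |
|---|---|---|
| Variable | $u_{\ell i}-\sigma h_{\ell-1}$, for each $i$ and both signs $\sigma$ | $p_i$ |
| Clause | $v_{\ell C}-\sigma u_{\ell i}$, for each $C$ and each $(i,\sigma)\in C$ | $1/m$ |
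| Link | $h_\ell-\bar v_\ell$ | $1$ |

There are at most $L(9m+1)+1\le11mL$ features, and all covariances are rational.

**Condition number.** Let $P$ be the quadratic form that sums the squared latent variables times their precisions. The contribution of stage $\ell$ to $\sum_ew_e\varphi_e^2$ is at most
$$2h_{\ell-1}^2+2h_\ell^2+8\sum_ip_iu_{\ell i}^2+\frac8m\sum_Cv_{\ell C}^2.$$
Summing over the stages and adding the term of $f$ gives $k\sum_ew_e\varphi_e^2\le8k^2P$. After multiplying feature $e$ by $\sqrt{kw_e}$, the covariance is therefore the identity plus a positive semidefinite matrix of norm at most $8k^2$. Its condition number is at most $9k^2$.

**The gain of a context.** Fix $S$ with $f\notin S$. The conditional covariance of the latent variables given $X_S$ is the covariance of the centered Gaussian with density proportional to $e^{-H/2}$, where
$$H=P+k\sum_{e\in S}w_e\varphi_e^2.$$
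We work under this law. The hubs separate the stages, so they form a Markov chain. Write $\mathbb E(h_\ell\mid h_{\ell-1})=g_\ell h_{\ell-1}$.

Take the prior term of $h_\ell$ in $H$, together with all terms of the later stages and hubs. Let $q_\ell h_\ell^2$ be the minimum of their sum over the later variables. Then $q_L=1$, every $q_\ell$ is at least $1/k$, and $\mathbb Eh_0^2=1/q_0$. By (1),
$$\Delta(f,S)=\frac{(\mathbb Eh_0h_L)^2}{\mathbb Eh_0^2+1/k}=\frac{\prod_\ell g_\ell^2}{q_0(1+q_0/k)}.\tag{10}$$

If the link of stage $\ell$ is not in $S$, then $g_\ell=0$. Otherwise fix $h_{\ell-1}=1$. Let $G$ be the Gaussian law of $(u_\ell,v_\ell)$ defined by their prior terms and by the selected variable and clause terms of this stage. Integrating out the later stages leaves the factor
$$\exp\big(-\tfrac12\big(k(h_\ell-\bar v_\ell)^2+q_\ell h_\ell^2\big)\big).$$
So the mean of $h_\ell$ given $\bar v_\ell$ is $k\bar v_\ell/(k+q_\ell)$. Integrating out $h_\ell$ then multiplies the density of $G$ by $\exp(-q'_\ell\bar v_\ell^2/2)$, where $q_\ell'=kq_\ell/(k+q_\ell)$. Hence
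$$g_\ell=\frac k{k+q_\ell}\cdot\frac{\mathbb E_G\bar v_\ell}{1+q_\ell'\,\mathrm{Var}_G\bar v_\ell}.\tag{11}$$
From here on we drop the stage index on $u$ and $v$.

**Far formulas.** The mean $(u^*,v^*)$ of $G$ minimizes the quadratic function that defines $G$. So each of its coordinates is a weighted average of 0, with positive weight, and of signed values of its neighbors. The neighbors are other coordinates or the fixed hub, whose value is 1. Considering a coordinate of largest absolute value shows that all coordinates lie in $[-1,1]$.

In particular, $v_C^*$ is a weighted average of 0 and of values $\sigma u_i^*$ with $(i,\sigma)\in C$. Therefore
$$\mathbb E_G\bar v\le\frac1m\sum_C\max\Big(0,\max_{(i,\sigma)\in C}\sigma u_i^*\Big).$$
The right side is convex in $u^*$. At a vertex of the cube it equals the fraction of satisfied clauses, so it is at most $9/10$ on the whole cube. The same argument applies to $(-u^*,-v^*)$. Thus (11) gives $|g_\ell|\le9/10$, and (10) gives
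$$\Delta(f,S)\le k(0.81)^L\le ke^{-L/5}.$$

**Satisfiable formulas.** Changing signs if necessary, assume that the assignment of $+1$ to every variable satisfies the formula. For each clause $C$, choose a true literal $(i(C),+1)$. In every stage, let $S$ contain the features with forms $u_i-h_{\ell-1}$ and $v_C-u_{i(C)}$, and the link.

Set all $u_i$ and $v_C$ in stage $\ell$ equal to $h_{\ell-1}$, and minimize over $h_\ell$. This gives
$$q_{\ell-1}\le\frac3k+\frac{kq_\ell}{k+q_\ell}.$$
Starting from $q_L=1$, we obtain $q_\ell\le3$ for all $\ell$, and $q_0\le1+3L/k$.

Let $W$ be the sum of $w_e\varphi_e^2$ over the selected variable and clause features of the stage. Each variable $i$ is chosen by at most $3mp_i$ clauses, so Cauchy–Schwarz gives
$$(\bar v-h_{\ell-1})^2=\Big(\frac1m\sum_C(v_C-u_{i(C)})+\frac1m\sum_C(u_{i(C)}-h_{\ell-1})\Big)^2\le4W.\tag{12}$$

The quadratic function that defines $G$ has value $2/k$ at the all-ones vector. At its minimizer we therefore have $kW\le2/k$, and (12) gives $\mathbb E_G\bar v\ge1-3/k$. Next, (12) with $h_{\ell-1}=0$ shows that the precision form of $G$ is at least $k\bar v^2/4$. Hence $\mathrm{Var}_G\bar v\le4/k$. For $k\ge12$, equation (11) now gives
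$$g_\ell\ge\frac{1-3/k}{(1+3/k)(1+12/k)}\ge e^{-19/k}.$$
Finally, (10) gives
$$\Delta(f,S)\ge e^{-38L/k}\,e^{-3L/k}\,e^{-3/k}\ge e^{-44L/k}.\qquad∎$$

*Proof of Theorem 5.* Apply Lemma 3 with $k=\lfloor\sqrt\kappa/3\rfloor$ and $L=\lfloor k\ln(1/t)/44\rfloor$. For large $\kappa$ we have $k\ge12$ and $L\ge1$. A satisfiable formula gives $I(f)\ge t$. Since $t\le1/2$, a far formula gives
$$I(f)\le2k\,t^{k/220}\le t^{k/220-\log_2(2k)}.$$
The last exponent exceeds $\sqrt\kappa/700$ once $\kappa$ exceeds an absolute constant.

For the second statement, take $L=m^{\lceil2/\delta\rceil}$ and $k=L^2$. Then $L\le n\le11L^{1+\delta/2}$, so $\kappa=9k^2\le9n^4$ and $n^{1-\delta}=o(L)$. For large $m$, the two bounds in Lemma 3 satisfy $e^{-44/L}\ge1-\delta$ and $L^2e^{-L/5}\le2^{-n^{1-\delta}}$. ∎
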